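# Sharp thresholds for the pathwise dependence of transposition solutions on the uncertainty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controlled stochastic evolution equations indexed by an uncertainty parameter $\gamma$ in a compact metric space $\Gamma$, and ask when the state and adjoint processes are almost surely continuous in $\gamma$. Besides the usual growth conditions, we assume that the coefficients and their first two derivatives are Lipschitz in $\gamma$, that their second state derivatives are Lipschitz in the state, and that the control has a fourth moment. Put $\kappa=\limsup_{\epsilon\to0}\log N(\epsilon)/\log^2(1/\epsilon)$, where $N$ is the covering number of $\Gamma$. Let $\ell$ bound the product of the semigroup constant and the Lipschitz constant of the diffusion.

At each time $t<t_*=1/(2\kappa\ell^2)$, the state and both adjoint processes are Hölder in $\gamma$ of every order below $1-\sqrt{t/t_*}$. For every $\Gamma$ with $\kappa>0$, a stochastic transport equation shows that this exponent is optimal and that continuity can fail at every time after $t_*$. This example satisfies all the hypotheses of Jing's robust second order necessary conditions. The correction terms, evaluated on bounded test data, have a different threshold. They are pathwise continuous for all such problems if and only if the inclusion of the Lipschitz functions into $C(\Gamma)$ is 2-summing. This holds for an interval and fails for a square.

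## 1. Introduction

Fix $T>0$ and a complete probability space carrying a one-dimensional Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}$. Let $H,H_1$ be real separable Hilbert spaces, and let $U\subset H_1$ be nonempty, closed and convex. Let $A$ generate a $C_0$-semigroup on $H$ with $|e^{At}|\le Me^{\omega_0t}$, where $\omega_0\ge0$.

For each point $\gamma$ of a compact metric space $(\Gamma,\mathsf d)$, consider the stochastic evolution equation (SEE)
$$
dx_\gamma=\big(Ax_\gamma+a_\gamma(t,x_\gamma,u)\big)dt+b_\gamma(t,x_\gamma,u)\,dW,\qquad x_\gamma(0)=x_0\in H. \tag{1.1}
$$
The control belongs to $\mathcal U^4$, the set of progressive $U$-valued processes with $\mathbb E\int_0^T|u|^4dt<\infty$. Given a nonempty, convex, weakly compact set $\Lambda$ of probability measures on $\Gamma$, one minimizes
$$
\sup_{\lambda\in\Lambda}\int_\Gamma\mathcal J_\gamma(0)\,\lambda(d\gamma),\qquad 
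\mathcal J_\gamma(t):=\mathbb E\Big[\int_t^Tg_\gamma(s,x_\gamma,u)\,ds+h_\gamma(x_\gamma(T))\,\Big|\,\mathcal F_t\Big]. \tag{1.2}
$$

This form of model uncertainty is due to Hu and Wang [7]. Pointwise second order conditions for singular controls with controlled diffusion were obtained in [19] in finite dimensions and in [12] for SEEs. In the latter case the second adjoint equation is an operator-valued backward SEE, solved by the transposition method [13]. Jing [9, 8] obtained robust versions of these conditions.

The robust conditions are averages over $\gamma$. A large part of [8] therefore concerns the dependence on $\gamma$ of the state and of the adjoint pairs $(p_\gamma,q_\gamma)$ and $(P_\gamma,Q_\gamma)$. The results there are continuity in the sense of moments for $x,p,q$, and weak measurability for $P,Q$.

We determine how far these results can be strengthened to continuity along sample paths. The question arises within [8], where the proof of Lemma 5.9 passes from convergence in mean to the assertion
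$$
\lim_{\epsilon\to0}\ \sup_{\mathsf d(\gamma,\gamma')\le\epsilon}\big|\langle (P_\gamma(t)-P_{\gamma'}(t))\xi_1,\xi_2\rangle\big|=0\quad\text{a.s.} \tag{1.3}
$$
It also arises when the worst model is selected after part of the noise has been observed, since the processes must then be evaluated at a random $\gamma$.

Under the Lipschitz hypotheses (H1)–(H3) of Section 3, there are two thresholds. Let $N(\epsilon)$ be the least number of closed $\epsilon$-balls covering $\Gamma$, suppose that $M|\partial_xb|\le\ell$, and put
$$
\kappa=\limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log^2(1/\epsilon)},\qquad t_*=\frac1{2\kappa\ell^2}\in[0,\infty],\qquad \alpha(t)=1-\ell\sqrt{2\kappa t}\quad(t>0). \tag{1.4}
$$

**The first threshold is a time.** For $t<t_*$, the fields $x_\gamma(t),p_\gamma(t),P_\gamma(t)$ are Hölder in $\gamma$ of every order below $\alpha(t)$, the last one in operator norm. For every $\Gamma$ with $\kappa>0$, we construct a problem satisfying all of (A1)–(A8) of [8] in which $\alpha(t)$ is the exact exponent and (1.3) fails for $t>t_*$. If all laws on $\Gamma$ are allowed, its conditional worst-case cost is integrable before $t_*$ and almost surely infinite afterwards. For $\kappa<\infty$, this loss of continuity requires $\dim H=\infty$.

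**The second threshold depends only on $\Gamma$.** The correction terms $q_\gamma$ and $Q_\gamma$, the latter on bounded test data, are pathwise continuous for all problems exactly when a 2-summing norm $\pi_2(\Gamma)$ is finite. Otherwise they can be unbounded in $\gamma$ at almost every $(t,\omega)$, even along the unique optimal control of a problem that is smooth in $(x,u)$. Two real parameters suffice for this.

Our examples disprove (1.3). They do not contradict the necessary conditions of [8], which use a deterministic reference measure.

For finitely many real parameters, pathwise continuity of the state follows from Kolmogorov's criterion [11]. Chaining with moment bounds of lognormal type was developed for finite-dimensional flows in [3, 16], and our upper bound follows that idea. Linear equations without a flow were found by Skorohod [17] and Mohammed [14]; see [6, Proposition 4.1] for diagonal equations. Our first example uses Skorohod's mechanism, the maximum of many geometric Brownian motions, but produces them from a single $W$. To our knowledge, the critical time, the exact exponent and the characterization for the correction terms are new.

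Section 2 collects linear estimates. Sections 3 and 4 treat the state and adjoint equations. The main results are stated in Section 5 and proved in Sections 6 and 7. Section 8 evaluates the thresholds for concrete sets $\Gamma$, and Section 9 contains two lemmas on random fields.

## 2. Notations and preliminaries

### 2.1 Notations

Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For a fixed initial time $t$, we use the conditional norms
$$
\|\zeta\|_r=(\mathbb E_t|\zeta|^r)^{1/r},\qquad 
\|\phi\|_{\mathcal S^r}=\Big\|\sup_{t\le s\le T}|\phi(s)|\Big\|_r,\qquad 
\|Z\|_{\mathcal H^r}=\Big\|\Big(\int_t^T|Z|^2ds\Big)^{1/2}\Big\|_r .
$$
The unconditional norm is $\|\cdot\|_{L^r}$. Operators carry the operator norm. For fixed $\gamma,\gamma'$, put $\Delta X=X_\gamma-X_{\gamma'}$. A *version* of a field $(X_\gamma)$ agrees with it almost everywhere for each fixed $\gamma$. Constants $C$ do not depend on $\gamma,\gamma'$.

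Fix $\gamma_0\in\Gamma$ and define
$$
\pi_2(\Gamma)^2=\sup\sum_i\max_\Gamma|f_i|^2 .
$$
The supremum is over finite families of real functions satisfying
$$
f_i(\gamma_0)=0,\qquad\sum_i|f_i(\gamma)-f_i(\gamma')|^2\le\mathsf d(\gamma,\gamma')^2.
$$
Thus $\pi_2(\Gamma)$ is the 2-summing norm [5] of the inclusion into $C(\Gamma)$ of the Lipschitz functions vanishing at $\gamma_0$. Its finiteness does not depend on $\gamma_0$.

### 2.2 Preliminaries for linear equations

Let $J,K$ be bounded, strongly progressive, $\mathcal L(H)$-valued processes. Given *test data* $(\xi,w,v)$, let $\phi$ be the mild solution of
$$
d\phi=[(A+J)\phi+w]\,ds+[K\phi+v]\,dW,\qquad \phi(t)=\xi. \tag{2.1}
$$
For $r>2$, the factorization method [4, Chapter 7] gives
$$
\|\phi\|_{\mathcal S^r}^r\le C_r\Big(|\xi|^r+\mathbb E_t\int_t^T(|w|^r+|v|^r)\,ds\Big). \tag{2.2}
$$
This conditional form follows from the usual one by multiplying the data by indicators of events in $\mathcal F_t$. At a fixed time we also need the precise growth in $r$.

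**Lemma 2.1.** *Let $M|K|\le\ell<\ell'$ and $r\ge2$. Suppose that*
$$
\|\xi\|_{L^r}\le\delta,\qquad \|w(s)\|_{L^r}+\|v(s)\|_{L^r}\le\delta e^{r\ell'^2(s-t)/2}.
$$
*Then $\|\phi(s)\|_{L^r}\le C\delta e^{r\ell'^2(s-t)/2}$, with $C$ independent of $r$ and $\delta$.*

*Proof.* Take $t=0$. For $I=\int_0^\cdot\theta\,dW$, Itô's formula and Hölder's inequality give
$$
\frac{d}{ds}\mathbb E|I|^r\le\frac{r(r-1)}2\|I\|_{L^r}^{r-2}\|\theta\|_{L^r}^2.
$$
Integration gives Zakai's inequality [18],
$$
\|I(s)\|_{L^r}^2\le(r-1)\int_0^s\|\theta\|_{L^r}^2 .
$$
Put $\mu=r\ell'^2/2+\mu_0$ with $\mu_0\ge1$, and let $m=\sup_{s\le T} e^{-(\omega_0+\mu)s}\|\phi(s)\|_{L^r}<\infty$. Apply Zakai's inequality to the mild formula at each fixed time. We get
$$
m\le M\delta+\frac C\mu(m+\delta)+\sqrt{\frac r{2\mu}}\,(\ell m+M\delta)\le C\delta+\Big(\frac C{\mu_0}+\frac\ell{\ell'}\Big)m .
$$
Choose $\mu_0$, independently of $r$, so that the last bracket is less than $1$. ∎

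Next consider
$$
dY=-[(A^*+J^*)Y+K^*Z-f]\,ds+Z\,dW,\qquad Y(T)=Y_T. \tag{2.3}
$$
For square integrable $Y_T$ and $f$, this equation has a unique square integrable transposition solution [13, Theorem 4.19]. It is characterized by
$$
\mathbb E\langle Y_T,\phi(T)\rangle-\mathbb E\int_t^T\langle f,\phi\rangle ds
=\mathbb E\langle Y(t),\xi\rangle+\mathbb E\int_t^T\big(\langle Y,w\rangle+\langle Z,v\rangle\big)ds \tag{2.4}
$$
for all initial times and all square integrable test data.

**Lemma 2.2.** *For $r\ge2$,*
$$
|Y(t)|+\|Y\|_{\mathcal H^r}+\|Z\|_{\mathcal H^r}\le C_r\big(\|Y_T\|_r+\|f\|_{\mathcal H^r}\big).
$$

*Proof.* Use (2.4) from time $s\ge t$ with data $(1_OY(s),0,1_OZ)$, where $O\in\mathcal F_s$. The $L^2$ estimate for (2.1) and the Cauchy–Schwarz inequality yield
$$
|Y(s)|^2+\mathbb E_s\int_s^T|Z|^2\le\mathbb E_s\zeta,\qquad \zeta=C\Big(|Y_T|^2+\int_t^T|f|^2\Big).
$$
This proves the case $r=2$. With Jensen's inequality, it also proves the bounds on $Y$ for all $r$.

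For $m=r/2>1$ we use the Garsia–Neveu argument. The process $R(s)=n\wedge\int_t^s|Z|^2$ is adapted, increasing and absolutely continuous. It satisfies $\mathbb E_s[R(T)-R(s)]\le\mathbb E_s\zeta$. Hence
$$
\mathbb E_tR(T)^m=m\,\mathbb E_t\int_t^T(R(T)-R(s))\,d\big(R(s)^{m-1}\big)\le m\,\mathbb E_t[\zeta R(T)^{m-1}].
$$
Apply Hölder's inequality and let $n\to\infty$. ∎

## 3. Pathwise dependence for state processes

We first list the hypotheses. All bounds are uniform in the variables not displayed. Put $\mathsf w(x)=1+|x|$ if $U$ is bounded, and $\mathsf w(x)=1$ otherwise.

**(H1)** The maps $a,b,g,h$ are measurable in $t$ and $C^2$ in $(x,u)$. Their second derivatives, and the first derivatives of $a,b$, are bounded. The maps $a,b$ and the first derivatives of $g,h$ grow at most linearly in $(x,u)$. The maps $g,h$ grow at most quadratically.

**(H2)** The maps $a,b$, and the first and second derivatives of $a,b,g,h$, are Lipschitz in $\gamma$ with constant $C\mathsf w(x)$. The maps $g,h$ are Lipschitz in $\gamma$ with constant $C\mathsf w(x)^2$. The derivatives $\partial_{xx}$ of $a,b,g,h$ are Lipschitz in $x$.

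**(H3)** $M|\partial_xb_\gamma|\le\ell$, where $\ell>0$.

Hypothesis (H1) is (A1)–(A3) of [8], and (H3) only names a constant. Hypothesis (H2) is a Lipschitz form of (A4), together with an additional condition on $\partial_{xx}$. Conditions (A5) and (A6) are our standing assumptions on $U$ and $\Lambda$.

Fix $u\in\mathcal U^4$ and $\gamma,\gamma'\in\Gamma$. Define
$$
\delta(t)=\mathsf d(\gamma,\gamma')\,\mathsf w(x_{\gamma'}(t))+|\Delta x(t)|,\qquad
\Xi(t)=1+|x_\gamma(t)|+|x_{\gamma'}(t)|+\Big(\mathbb E_t\int_t^T|u|^4\Big)^{1/4}.
$$

**Lemma 3.1.** *Assume (H1)–(H3). For $r\ge2$,*
$$
\|\delta\|_{\mathcal S^r}\le C_r\delta(t),\qquad \|x_\gamma\|_{\mathcal S^4}+\|\Xi(s)\|_4\le C\,\Xi(t)\quad(t\le s\le T). \tag{3.1}
$$
*If $0<t\le T$ and $t<t_*$, then $x_\gamma(t)$ has a version whose $\alpha$-Hölder seminorm in $\gamma$ has all moments, for every $0<\alpha<\alpha(t)$.*

*Proof.* By the mean value formula, both $x_\gamma$ and $\Delta x$ solve equations of the form (2.1) with $M|K|\le\ell$. For $x_\gamma$, the sources are bounded by $C(1+|u|)$. For $\Delta x$, they are bounded by $C\mathsf d(\gamma,\gamma')\mathsf w(x_{\gamma'})$. Thus (2.2) gives (3.1).

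Apply Lemma 2.1, first to $x_{\gamma'}$ if $U$ is bounded, and then to $\Delta x$. For every $\ell'>\ell$ we obtain
$$
\|\Delta x(t)\|_{L^r}\le C\,\mathsf d(\gamma,\gamma')\,e^{r\ell'^2t/2}\qquad\text{for all }r\ge2. \tag{3.2}
$$
Now use Lemma 9.1 with $\sigma=\ell'\sqrt t$ and $\ell'$ close to $\ell$. ∎

## 4. Properties for adjoint equations

Let $\mathbb H=\langle p,a\rangle+\langle q,b\rangle-g$. Derivatives are evaluated along $(x_\gamma,u,p_\gamma,q_\gamma)$, and we often omit $\gamma$. Put
$$
J=\partial_xa,\qquad K=\partial_xb,\qquad F=-\partial_{xx}\mathbb H,\qquad P_T=-\partial_{xx}h .
$$
The pair $(p,q)$ solves (2.3) with $Y_T=-\partial_xh$ and $f=\partial_xg$. The second adjoint equation is
$$
dP=-[(A+J)^*P+P(A+J)+K^*PK+K^*Q+QK-F]\,dt+Q\,dW,\qquad P(T)=P_T .
$$
It has a unique relaxed transposition solution $(P,Q^{(\cdot)},\widehat Q^{(\cdot)})$ [13, Theorem 12.9]. Here $Q^{(t)}$ and $\widehat Q^{(t)}$ are bounded linear maps from test data
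$$
\xi\in L^4_{\mathcal F_t}(\Omega;H),\qquad w,v\in L^2_{\mathbb F}(t,T;L^4(\Omega;H))
$$
into $L^2_{\mathbb F}(t,T;L^{4/3}(\Omega;H))$. They satisfy $Q^{(t)}(0,0,\cdot)^*=\widehat Q^{(t)}(0,0,\cdot)$. For any two solutions of (2.1) with such data,
$$
\begin{aligned}
&\mathbb E\langle P_T\phi_1(T),\phi_2(T)\rangle-\mathbb E\int_t^T\langle F\phi_1,\phi_2\rangle ds\\
&=\mathbb E\langle P(t)\xi_1,\xi_2\rangle+\mathbb E\int_t^T\Big[\langle P\phi_1,w_2\rangle+\langle Pw_1,\phi_2\rangle+\langle PK\phi_1,v_2\rangle+\langle Pv_1,K\phi_2+v_2\rangle\\
&\hspace{9em}+\langle v_1,\widehat Q^{(t)}(\xi_2,w_2,v_2)\rangle+\langle Q^{(t)}(\xi_1,w_1,v_1),v_2\rangle\Big]ds .
\end{aligned}\tag{4.1}
$$

**Lemma 4.1.** *Let $\phi$ have test data $(\xi,w,v)$. Suppose that*
$$
Y_T=P_T\phi(T),\qquad f=F\phi+Pw+K^*Pv \tag{4.2}
$$
*are square integrable, and let $(Y,Z)$ solve (2.3). Then*
$$
Q^{(t)}(\xi,w,2v)=Z-P(K\phi+v).
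$$
*If $w=v=0$, then also $P(t)\xi=Y(t)$.*

*Proof.* Compare (4.1), taken with $\phi_1=\phi$, with (2.4) tested against $\phi_2$. Test data $(0,0,v_2)$ and the adjoint relation give
$$
Z=P(K\phi+v)+Q^{(t)}(0,0,v)+Q^{(t)}(\xi,w,v).
$$
Test data $(\xi_2,0,0)$ give the second assertion. ∎

The next lemma bounds the oscillation of $P$ in operator norm by that of the state *at the same time*. For this reason the critical time will not depend on $T$.

**Lemma 4.2.** *Assume (H1)–(H3) and $u\in\mathcal U^4$. For each $t,\gamma,\gamma'$, almost surely,*
$$
|\Delta p(t)|+|\Delta P(t)|_{\mathcal L(H)}+|\Delta\mathcal J(t)|\le C\,\Xi(t)\delta(t). \tag{4.3}
$$
*For bounded test data that do not depend on $\gamma$,*
$$
\mathbb E\int_t^T\big(|\Delta q|^2+|\Delta Q^{(t)}(\xi,w,v)|^2\big)ds\le C\,\mathsf d(\gamma,\gamma')^2. \tag{4.4}
$$

*Proof.* Write $\Xi=\Xi(t)$, $\delta=\delta(t)$ and $\rho=\sup_{s\ge t}\delta(s)$. By (3.1), $\|\rho\|_r\le C_r\delta$ for all $r$. The differences of all first and second $x$-derivatives of the coefficients are bounded by $C\rho$. Also
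$$
|\Delta g|\le C\rho\,(1+|x_\gamma|+|x_{\gamma'}|+|u|),
$$
and similarly for $h$. This gives the bound on $\Delta\mathcal J(t)$.

*Step 1.* Lemma 2.2 gives $\|p\|_{\mathcal H^4}+\|q\|_{\mathcal H^4}\le C\Xi$ for both parameters. The pair $(\Delta p,\Delta q)$ solves (2.3) with coefficients $J_\gamma,K_\gamma$, terminal value $-\Delta\partial_xh$, and source
$$
\Delta\partial_xg-(\Delta J)^*p_{\gamma'}-(\Delta K)^*q_{\gamma'} .
$$
Lemma 2.2 and Hölder's inequality with $\frac13=\frac14+\frac1{12}$ give
$$
|\Delta p(t)|+\|\Delta p\|_{\mathcal H^3}+\|\Delta q\|_{\mathcal H^3}\le C\Xi\delta.
$$
Since $F$ is affine in $(p,q)$ with bounded coefficients, it follows that
$$
\|F\|_{\mathcal H^4}\le C\Xi,\qquad \|\Delta F\|_{\mathcal H^3}\le C\Xi\delta. \tag{4.5}
$$

*Step 2.* Let the test data be bounded by $1$. By (2.2), $\|\phi\|_{\mathcal S^r}\le C_r$ and $\|\Delta\phi\|_{\mathcal S^r}\le C_r\delta$ for all $r$. Suppose first that $w=v=0$. By (4.5), the data (4.2) satisfy
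$$
\|Y_T\|_3+\|f\|_{\mathcal H^3}\le C\Xi,\qquad \|\Delta Y_T\|_2+\|\Delta f\|_{\mathcal H^2}\le C\Xi\delta. \tag{4.6}
$$
Repeat Step 1 with the exponents $(3,2)$ in place of $(4,3)$. This gives
$$
|Y(t)|\le C\Xi,\qquad |\Delta Y(t)|+\|\Delta Z\|_{\mathcal H^2}\le C\Xi\delta. \tag{4.7}
$$
Let $\xi$ range over a countable dense subset of the unit ball of $H$. By Lemma 4.1, $|P(t)|\le C\Xi$ and $|\Delta P(t)|\le C\Xi\delta$. This proves (4.3).

*Step 3.* Apply the last two bounds at every time $s\ge t$, and use (3.1). They show that (4.5) also holds with $P$ in place of $F$. Therefore (4.6) and (4.7) hold for all bounded test data. Lemma 4.1 now gives
$$
\|\Delta Q^{(t)}(\xi,w,2v)\|_{\mathcal H^2}\le C\Xi\delta.
$$
Finally, (3.1) at time $0$ gives $\|\Xi\delta\|_{L^2}\le C\mathsf d(\gamma,\gamma')$. This proves (4.4). ∎

We recall the remaining conditions of [8], which will be checked in the examples. An optimal control $\bar u$ is *singular* if, for every maximizing $\lambda$ in (1.2) and every $v\in U$, the $\lambda$-averages of
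$$
\langle\partial_u\mathbb H,v-\bar u\rangle\quad\text{and}\quad\big\langle(\partial_{uu}\mathbb H+\partial_ub^*P\,\partial_ub)(v-\bar u),v-\bar u\big\rangle
$$
vanish almost everywhere.

**(A7)** There is a Hilbert space $V\subset H$, with Hilbert–Schmidt embedding, on which $A$ generates a $C_0$-semigroup and $J,K$ are uniformly bounded.

Under (A7), $Q$ is an $\mathcal L_2(H;V^*)$-valued process, and one sets
$$
\mathbb S=\partial_{xu}\mathbb H+\partial_ua^*P+\partial_ub^*Q+\partial_ub^*P\,\partial_xb .
$$
Let $\mathcal D$ be the Malliavin derivative. The space $\mathbb L^{1,2}_{2,\mathbb F}$ consists of the adapted Malliavin differentiable processes $\varphi$ with square integrable one-sided traces $\mathcal D^\pm\varphi$. This means that
$$
\int_0^T\sup_{0<\pm(t-r)<\epsilon}\mathbb E|\mathcal D_r\varphi(t)-\mathcal D^\pm\varphi(r)|^2dr\to0\qquad(\epsilon\to0).
$$

**(A8)** In Hilbert–Schmidt norm, the following hold.

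(i) Both $\bar u$ and $\mathbb S_\gamma^*$ belong to $\mathbb L^{1,2}_{2,\mathbb F}$. Uniformly in $\gamma$, $\mathbb S_\gamma^*$ is bounded and $\mathcal D\mathbb S^*_\gamma\in L^2(0,T;L^\infty([0,T]\times\Omega))$.

(ii) For every maximizing $\lambda$, the $\lambda$-average of $v\mapsto-\mathbb E\int_0^T\langle\phi_\gamma^v,\mathbb S_\gamma^*v\rangle dt$ is convex. Here $\phi^v_\gamma$ solves (2.1) from time $0$ with data $(0,\partial_ua\,v,\partial_ub\,v)$.

(iii) The map $\gamma\mapsto\mathcal D\mathbb S_\gamma^*$ is uniformly continuous in $L^2([0,T]^2\times\Omega)$.

## 5. Main results

**Theorem 5.1.** *Assume (H1)–(H3), and let $u\in\mathcal U^4$ and $0<t\le T$. If $t<t_*$, the field*
$$
\gamma\longmapsto\big(x_\gamma(t),p_\gamma(t),P_\gamma(t),\mathcal J_\gamma(t)\big)\in H\times H\times\mathcal L(H)\times\mathbb R
$$
*has a version that is almost surely Hölder continuous of every order $0<\alpha<\alpha(t)$.*

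*If $\dim H<\infty$ and $\kappa<\infty$, the field has a continuous version for every $t\le T$.*

In infinite dimensions neither the time nor the exponent can be improved, on any $\Gamma$ with $\kappa>0$.

**Theorem 5.2.** *Let $\Gamma$ be any compact metric space with $\kappa\in(0,\infty]$, and let $\ell,T>0$. There is a problem with time-independent coefficients satisfying (H1)–(H3) whose unique optimal control, for every $\Lambda$, is $\bar u=0$. This control is singular, and (A7) and (A8) hold.*

*Moreover, there are a unit vector $\mathbf e\in H$, a countable set $D\subset\Gamma$ and a point $\gamma_0\in D$ such that the following hold almost surely along $\bar u$, for each $t\in(0,T]$.*

*(i) Let $X_\gamma$ be any of $x_\gamma(t)$, $p_\gamma(t)$ and $\langle P_\gamma(t)\mathbf e,\mathbf e\rangle$. If $0<\alpha\le1$ and $\alpha>\alpha(t)$, then*
$$
\sup_{\gamma\ne\gamma'\in D}\frac{|X_\gamma-X_{\gamma'}|}{\mathsf d(\gamma,\gamma')^\alpha}=\infty .
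$$

*(ii) If $t>t_*$, there is a random sequence $\nu_j\to\gamma_0$ in $D$ such that*
$$
|x_{\nu_j}(t)|\to\infty,\qquad|p_{\nu_j}(t)|\to\infty,\qquad \liminf_j\big|\langle(P_{\nu_j}(t)-P_{\gamma_0}(t))\mathbf e,\mathbf e\rangle\big|\ge\tfrac12 .
$$

Since $D$ is countable, no choice of versions can restore continuity. We make no assertion about continuity at $t=t_*$.

A worst-case measure exists at time $0$ by [8, Lemma 7.2]. The same threshold governs how long this remains true conditionally.

**Corollary 5.3.** *Put $\mathcal J^*(t)=\operatorname{ess\,sup}_{\lambda\in\Lambda}\int_\Gamma\mathcal J_\gamma(t)\lambda(d\gamma)$, for $0<t\le T$.*

*(i) If (H1)–(H3) hold, $u\in\mathcal U^4$ and $t<t_*$, then $\mathcal J^*(t)$ is integrable and is attained by an $\mathcal F_t$-measurable $\Lambda$-valued random measure.*

*(ii) In the problem of Theorem 5.2, let $\Lambda$ contain all probability measures on $\Gamma$. If $t>t_*$, then $\mathcal J^*(t)=+\infty$ almost surely, for every control.*

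**Theorem 5.4.** *Let $\Gamma$ be any compact metric space.*

*(i) Suppose that $\pi_2(\Gamma)<\infty$. Assume (H1)–(H3), and fix $u\in\mathcal U^4$, $t<T$ and bounded test data. Then $q_\gamma$ and $Q^{(t)}_\gamma(\xi,w,v)$ have versions in $L^2_{\mathbb F}(t,T;C(\Gamma;H))$.*

*(ii) Suppose that $\pi_2(\Gamma)=\infty$, and let $\Lambda$ contain all probability measures on $\Gamma$. There is a problem satisfying (H1)–(H3) and (A7), with $A=0$ and coefficients of class $C^\infty$ in $(x,u)$, whose optimal control is unique and singular. Along this control, for some unit vector $\mathbf e$ and some countable $D\subset\Gamma$,*
$$
\sup_{\gamma\in D}|q_\gamma|=\sup_{\gamma\in D}|Q^{(0)}_\gamma(\mathbf e,0,0)|=\sup_{\gamma\in D}|\mathbb S_\gamma\mathbf e|=\infty\qquad\text{a.e. on }[0,T]\times\Omega .
$$

## 6. The critical time

*Proof of Theorem 5.1.* Let $D$ be countable and dense in $\Gamma$, and take the version of $x_\gamma(t)$ from Lemma 3.1. Almost surely, (4.3) holds for all pairs in $D$, and $\Xi(t)$ is bounded over these pairs. Hence $p,P,\mathcal J$ are Hölder on $D$ and extend to $\Gamma$ by completeness. Applying (4.3) to a fixed $\gamma$ and the points of $D$ shows that the extensions are versions.

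Now let $\dim H<\infty$ and $\kappa<\infty$, and take $0<s'-s<t_*$. Denote by $\Theta(\gamma,\xi)$ the state at time $s'$ when the equation starts from $\xi\in H$ at time $s$. The proof of (3.2) applies to $\Theta$ on $\Gamma\times\{|\xi|\le R\}$, with $s'-s$ in place of $t$. This product has the same $\kappa$ as $\Gamma$. By Lemma 9.1, $\Theta$ has a continuous version on $\Gamma\times H$.

Approximating $x_\gamma(s)$ by simple random variables gives $x_\gamma(s')=\Theta(\gamma,x_\gamma(s))$ almost surely. Finitely many compositions give a continuous version of $x_\gamma(t)$. We conclude from (4.3) as before. ∎

*Proof of Theorem 5.2.*

**Step 1: disjoint bumps on $\Gamma$.** The value of $\kappa$ for a finite union of sets is the maximum of their values. By compactness, some $\gamma_0$ therefore has the property that each of its neighborhoods has the same $\kappa$ as $\Gamma$.

Choose $0<\kappa_j<\kappa$ with $\kappa_j\uparrow\kappa$, and put $\epsilon_0=1$. Using maximal separated sets, choose inductively $\epsilon_j\le\epsilon_{j-1}/4$ and a $4\epsilon_j$-separated finite set $E_j$ such that
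$$
\gamma_0\in E_j\subset\overline B(\gamma_0,\epsilon_{j-1}),\qquad \#E_j\ge1+4\exp\big(\kappa_j\log^2(1/\epsilon_j)\big).
$$
For $\nu\in E_j\setminus\{\gamma_0\}$, let $\nu'$ be a nearest other point of $E_j$, and put $r_\nu=\frac12\mathsf d(\nu,\nu')$. Then $2\epsilon_j\le r_\nu\le\frac12\mathsf d(\nu,\gamma_0)$. The open balls $B(\nu,r_\nu)$ are disjoint and lie in the annulus
$$
\{2\epsilon_j<\mathsf d(\cdot,\gamma_0)<\tfrac32\epsilon_{j-1}\}.
$$
These annuli are disjoint for different $j$.

Color the points of $E_j$ red or blue by independent fair coins. Keep those $\nu\neq\gamma_0$ for which $\nu$ is red and $\nu'$ is blue. Some coloring keeps at least a quarter of them. We obtain a set $\Gamma_j$ such that $\nu'\notin\Gamma_j$ whenever $\nu\in\Gamma_j$, and
$$
N_j:=\#\Gamma_j,\qquad\log N_j\ge\kappa_j\log^2(1/\epsilon_j)\ge\kappa_1j^2. \tag{6.1}
$$

For $\nu\in\bigcup_j\Gamma_j$, define $\beta_\nu=(r_\nu-\mathsf d(\cdot,\nu))^+$. At each point of $\Gamma$, at most one of these functions is nonzero. All of them vanish at $\gamma_0$ and at every partner point $\nu'$. Let $D$ consist of $\gamma_0$ and all these $\nu,\nu'$.

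**Step 2: almost orthogonal noise profiles.** Put
$$
m_j=\lceil\log^2N_j\rceil+3,\qquad \tau_j=T/m_j^2,\qquad \theta_j^2=2\log(4m_jN_j^2)/m_j .
$$
Then $\theta_j\to0$. By Hoeffding's inequality and a union bound, there are sign vectors $\sigma_\nu\in\{\pm1\}^{m_j}$, $\nu\in\Gamma_j$, such that
$$
\Big|\sum_{l\le i}\sigma_{\nu,l}\sigma_{\mu,l}\Big|\le\theta_jm_j\qquad(\nu\ne\mu,\ i\le m_j).
$$
Divide $[0,T]$ into $m_j$ equal cells. Let $s_\nu$ equal $\sigma_{\nu,i}$ on the $i$-th cell. Then
$$
\Big|\int_0^ts_\nu s_\mu\,dr\Big|\le\theta_jT\qquad(\nu\ne\mu,\ t\le T). \tag{6.2}
$$
Choose $k_\nu\in C_c^\infty(0,T)$ with $|k_\nu|\le1$ and $|k_\nu'|\le2/\tau_j$, equal to $s_\nu$ at distance more than $\tau_j$ from the grid points. Extend it by zero.

Choose numbers $c_\nu\ge2/\tau_j$ so that all the intervals $[c_\nu,c_\nu+2T]$, over all $j$, are disjoint. Define
$$
k(\xi)=\ell\sum_\nu k_\nu(\xi-c_\nu),\qquad \varphi_\nu=(2\tau_j)^{-1/2}1_{[c_\nu,c_\nu+2\tau_j]},\qquad f_\gamma=\sum_\nu\beta_\nu(\gamma)\varphi_\nu .
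$$
The function $k$ is smooth on $\mathbb R$, with $|k|\le\ell$ and $|k'(\xi)|\le\ell|\xi|$. The $\varphi_\nu$ are orthonormal in $L^2(\mathbb R)$, so $|f_\gamma-f_{\gamma'}|\le\sqrt2\,\mathsf d(\gamma,\gamma')$.

**Step 3: the control problem.** Take $H=L^2(\mathbb R)\times\mathbb R$, $x=(z,y)$, $\mathbf e=(0,1)$, $U=[-1,1]$ and $x_0=0$. The state equation is
$$
dz=(-\partial_\xi z+f_\gamma)\,dt+kz\,dW,\qquad dy=u\,dt. \tag{6.3}
$$
With $\psi(r)=r/(1+r)$, take
$$
g=\tfrac12y^2,\qquad h(x)=\tfrac12|x|^2+\int_0^{|x|}r\psi(r)\,dr .
$$
Then
$$
\partial_xh=(1+\psi(|x|))x,\qquad \partial_{xx}h=(1+\psi(|x|))I+\frac{x\otimes x}{|x|(1+|x|)^2},
$$
where the last fraction is $0$ at $x=0$. The Hessian is bounded and Lipschitz, and the semigroup is unitary. Thus (H1)–(H3) hold with $M=1$.

The component $z$ does not depend on $u$, and $h(z,y)\ge h(z,0)$. In every model, the cost of $u$ therefore exceeds that of $0$ by at least $\frac12\mathbb E\int_0^T y^2dt$. Hence $\bar u=0$ is the unique optimal control.

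Along $\bar u$, the $y$-component of $p_\gamma$ vanishes. Thus $\partial_u\mathbb H$, $\partial_{uu}\mathbb H$ and $\partial_ub$ all vanish, and $\bar u$ is singular.

The operator $P_\gamma(t)$ is self-adjoint by (4.1). Lemma 4.1, applied with $\phi\equiv\mathbf e$, gives
$$
\mathbb S_\gamma(t)^*=P_\gamma(t)\mathbf e=-(1+T-t+\mathbb E_t\zeta_\gamma)\,\mathbf e,\qquad \zeta_\gamma=\psi(|z_\gamma(T)|). \tag{6.4}
$$
In particular, the integrand of the pointwise condition in [8, Theorem 6.4] is here $v^2\langle P_\gamma(t)\mathbf e,\mathbf e\rangle$.

**Step 4: amplification.** Put
$$
\mathcal E_\eta(s,t)=\exp\Big(\int_s^tk(\eta+r)\,dW(r)-\frac12\int_s^tk(\eta+r)^2dr\Big).
$$
Solving (6.3) along characteristics gives $z_\gamma=\sum_\nu\beta_\nu(\gamma)z^\nu$, where
$$
z^\nu(t,\eta+t)=\int_0^t\varphi_\nu(\eta+s)\,\mathcal E_\eta(s,t)\,ds. \tag{6.5}
$$
The functions $z^\nu(t)$ are nonnegative and have disjoint supports.

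Let $\nu\in\Gamma_j$, $\tau=\tau_j$ and $t\ge\tau$. The Cauchy–Schwarz and Jensen inequalities give
$$
|z^\nu(t)|\ge\frac1{\sqrt2\,\tau}\int_0^\tau\!\!\int_0^\tau\mathcal E_{c_\nu+\eta}(s,t)\,ds\,d\eta\ \ge\ R_\nu(t):=\frac\tau{\sqrt2}\,e^{-\ell^2T/2}\,e^{\ell G_\nu(t)}. \tag{6.6}
$$
Here, by the stochastic Fubini theorem,
$$
G_\nu(t)=\int_0^t\bar k_\nu\,dW,\qquad \bar k_\nu(r)=\min(1,r/\tau)\,\frac1\tau\int_0^\tau k_\nu(\eta+r)\,d\eta .
$$
We have $|\bar k_\nu|\le1$. Also $\bar k_\nu=s_\nu$ outside the $2\tau$-neighborhood of the grid, whose measure in $[0,T]$ is at most $4T/m_j$. By (6.2),
$$
\mathbb EG_\nu(t)^2\le t,\qquad \mathbb E|G_\nu(t)-G_\mu(t)|^2\ge2t-2\theta_jT-16T/m_j\quad(\nu\ne\mu).
$$

Fix $t>0$, and let $\nu_j$ maximize $G_\nu(t)$ over $\Gamma_j$. The Sudakov–Fernique inequality [2] says that larger increments give a larger expected Gaussian maximum. Comparison with independent variables yields
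$$
\mathbb EG_{\nu_j}(t)\ge(1-o(1))\sqrt{2t\log N_j}.
$$
By Gaussian concentration [2], the maximum falls below its mean by $\theta\sqrt{2t\log N_j}$ with probability at most $N_j^{-\theta^2}$. By (6.1), these probabilities are summable for each $\theta>0$.

Since $\log(1/\tau_j)=o(\sqrt{\log N_j})$, the Borel–Cantelli lemma and (6.1) give
$$
\liminf_{j\to\infty}\frac{\log R_{\nu_j}(t)}{\log(1/\epsilon_j)}\ge\ell\sqrt{2\kappa t}=1-\alpha(t)\qquad\text{a.s.} \tag{6.7}
$$

**Step 5: proof of (i) and (ii).** At $\gamma_0$ and at every partner point $\nu'$, the variables $x,p,\zeta$ vanish. We claim that, for $\nu\in\Gamma_j$ and $\tau_j\le t$, almost surely,
$$
|p_\nu(t)|\ge|x_\nu(t)|\ge r_\nu R_\nu(t),\qquad \mathbb E_t\zeta_\nu\ge\tfrac12\psi\big(r_\nu R_\nu(t)\big). \tag{6.8}
$$

The bound on $x_\nu$ is (6.6). The increment $G_\nu(T)-G_\nu(t)$ is symmetric and independent of $\mathcal F_t$. Thus $R_\nu(T)\ge R_\nu(t)$ with conditional probability at least $\frac12$. This gives the bound on $\mathbb E_t\zeta_\nu$.

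For $p_\nu$, let $\phi$ solve the homogeneous $z$-equation from $z_\nu(t)$ at time $t$. Then
$$
\phi(T,\eta+T)=z_\nu(t,\eta+t)\,\mathcal E_\eta(t,T),\qquad 0\le\phi(T)\le z_\nu(T).
$$
By (2.4), and since $\mathbb E\,\mathcal E_\eta(t,T)^2\ge1$,
$$
-\langle p_\nu(t),x_\nu(t)\rangle=\mathbb E_t\big[(1+\zeta_\nu)\langle z_\nu(T),\phi(T)\rangle\big]\ge\mathbb E_t|\phi(T)|^2\ge|z_\nu(t)|^2. \tag{6.9}
$$
This proves (6.8).

We have $\psi(r)\ge\frac12\min(1,r)$ and $\epsilon_j\le r_{\nu_j}\le\epsilon_{j-1}$. By (6.4) and (6.8), each of the three fields in (i) satisfies
$$
\frac{|X_{\nu_j}-X_{\nu_j'}|}{\mathsf d(\nu_j,\nu_j')^\alpha}\ge\frac18\min\big\{\epsilon_{j-1}^{-\alpha},\ \epsilon_j^{1-\alpha}R_{\nu_j}(t)\big\}.
$$
For the exponents in (i), the right side tends to infinity by (6.7). If $t>t_*$, then (6.7) gives $r_{\nu_j}R_{\nu_j}(t)\to\infty$, and (ii) follows from (6.8).

**Step 6: conditions (A7) and (A8).** Take $V=V_0\times\mathbb R$, where
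$$
|\varphi|_{V_0}^2=\int_{\mathbb R}\big[(1+\xi^2)^2\varphi^2+(1+\xi^2)\varphi'^2\big]d\xi .
$$
Translations form a $C_0$-group on $V_0$. Multiplication by $k$ is bounded on $V_0$, because $|k'|\le\ell|\xi|$. The Sobolev inequality on unit intervals gives
$$
\varphi(\xi)^2\le C(1+\xi^2)^{-1}|\varphi|_{V_0}^2.
$$
Hence the squares of an orthonormal basis of $V_0$ sum to at most $C(1+\xi^2)^{-1}$, which is integrable. The embedding is therefore Hilbert–Schmidt, and (A7) holds.

Differentiating (6.5) gives $|\mathcal D_rz^\nu(T)|\le\ell z^\nu(T)$ pointwise in space. Thus $L_\nu=\log|z^\nu(T)|$, which is square integrable by (6.6), satisfies $|\mathcal D_rL_\nu|\le\ell$. If $\beta_\nu(\gamma)>0$, the chain rule gives
$$
\mathcal D_r\zeta_\gamma=\frac{|z_\gamma(T)|}{(1+|z_\gamma(T)|)^2}\,\mathcal D_rL_\nu .
$$
The function $r\mapsto r/(1+r)^2$ is $1$-Lipschitz on $[0,\infty)$, and the $z^\nu(T)$ are orthogonal. Therefore
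$$
|\mathcal D_r\zeta_\gamma|\le\ell,\qquad|\mathcal D_r\zeta_\gamma-\mathcal D_r\zeta_{\gamma'}|\le2\ell\,|\Delta z(T)|. \tag{6.10}
$$

By (6.4), $|\mathbb S_\gamma^*|\le2+T$ and
$$
\mathcal D_r\mathbb S_\gamma(t)^*=-1_{\{r\le t\}}\,\mathbb E_t[\mathcal D_r\zeta_\gamma]\,\mathbf e .
$$
Martingale convergence and dominated convergence show that the one-sided traces exist. They are $0$ and $-\mathbb E_r[\mathcal D_r\zeta_\gamma]\mathbf e$. Together with (6.10) and (3.2), this proves (A8)(i) and (iii).

Finally, put $y(t)=\int_0^tv\,ds$. The form in (A8)(ii) equals
$$
\mathbb E\int_0^T(1+T-t+\zeta_\gamma)\,y\,v\,dt=\frac12\mathbb E\Big[(1+\zeta_\gamma)y(T)^2+\int_0^Ty^2dt\Big],
$$
which is convex. ∎

*Proof of Corollary 5.3.* For $t<t_*$, take the continuous version of $\mathcal J_\gamma(t)$. Then $\lambda\mapsto\int\mathcal J_\gamma(t)\,d\lambda$ is continuous on the compact metrizable set $\Lambda$, and it is $\mathcal F_t$-measurable for each $\lambda$. The measurable maximum theorem supplies a maximizer. Since $|\mathcal J_\gamma(t)|\le C\Xi(t)^2$, Lemma 3.1 shows that the maximum is integrable.

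In the example, $z_\nu(T)\ge\phi(T)\ge0$. By the last inequality in (6.9), every control satisfies $\mathcal J_\nu(t)\ge\frac12|z_\nu(t)|^2$. Now take Dirac masses at the points of $D$, and use Theorem 5.2(ii). ∎

**Remark 6.1.** Apply Step 4, without the integration in $s$, to the homogeneous equation started from the unit vectors $\varphi_\nu$. At each $t\in(0,T]$, the resulting solutions are almost surely unbounded in $\nu$. Hence $dz=-\partial_\xi z\,dt+kz\,dW$ has no $\mathcal L(L^2)$-valued flow. Theorem 2.3 of the preprint [6], which asserts a flow for an arbitrary generator, therefore needs an additional hypothesis. We do not use that theorem.

## 7. The correction terms

*Proof of Theorem 5.4.* Part (i) follows from (4.4) and Lemma 9.2, applied on $[t,T]\times\Omega$ with the progressive $\sigma$-field. We prove (ii).

**Step 1: a partition of time.** Since $\pi_2(\Gamma)=\infty$, there are disjoint finite index sets $B_j$, $j\ge1$, and nonzero functions $f_i$ vanishing at $\gamma_0$, such that
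$$
\sum_{i\in B_j}|f_i(\gamma)-f_i(\gamma')|^2\le2^{-j}\mathsf d(\gamma,\gamma')^2,\qquad S_j:=\Big(\sum_{i\in B_j}\max|f_i|^2\Big)^{1/2}\ge j8^j .
$$
Let $\gamma_i$ maximize $|f_i|$, and put $B=\bigcup_jB_j$ and $D=\{\gamma_i:i\in B\}$.

Set $T_j=T(1-2^{-j})$. Partition $[0,T_j)$ into intervals $I_i$, $i\in B_j$, of lengths
$$
|I_i|=T_j\,f_i(\gamma_i)^2/S_j^2,
$$
and put $G_i=|I_i|^{-1/2}\int_{I_i}dW$.

**Step 2: storing the increments in a unit vector.** Let $\mathcal K_j=(\mathbb R^2)^{\otimes B_j}$. For $\vartheta\in\mathbb R^{B_j}$, consider the unit vector
$$
\Psi_j(\vartheta)=\bigotimes_{i\in B_j}\big(\cos\tfrac{\vartheta_i}2,\ \sin\tfrac{\vartheta_i}2\big).
$$
This is the usual product state of a system of spins. Let $\Sigma_i$ and $\Sigma_i'$ act on the $i$-th factor by $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Both have norm $1$. For $v\in\mathcal K_j$, put
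$$
\varpi_i(v)=\big(\langle\Sigma_iv,v\rangle,\langle\Sigma_i'v,v\rangle\big),\qquad\text{so that}\qquad\varpi_i(\Psi_j(\vartheta))=(\cos\vartheta_i,\sin\vartheta_i).
$$
Let $\mathcal K=\bigoplus_j\mathcal K_j$ and $\mathcal Z=\ell^2(B;\mathbb R^2)$. Define a quadratic map $\mathcal K\to\mathcal Z$ by
$$
\mathcal R_\gamma(v)=\big(f_i(\gamma)\,\varpi_i(v_j)\big)_{j\ge1,\ i\in B_j}.
$$
The associated symmetric bilinear map vanishes at $\gamma_0$. It is $\sqrt2$-Lipschitz in $\gamma$ in operator norm.

**Step 3: the control problem.** Take
$$
x=(m,y,z)\in\ell^2(B)\times\mathbb R\times\mathcal Z,\qquad u=(v,u^y,u^z)\in\mathcal K\times\mathbb R\times\mathcal Z.
$$
Let $U$ be the closed unit ball, $x_0=0$ and $\mathbf e=(0,1,0)$. Choose $\beta_i>0$ with $\sum_i\beta_i^2/|I_i|\le1$. The state equation is
$$
dm_i=\beta_i|I_i|^{-1/2}1_{I_i}(t)\,dW,\qquad dy=u^y\,dW,\qquad dz=u^z\,dW .
$$
Put
$$
\Theta_j(t,m)=2^{-j}1_{\{t\ge T_j\}}\,\Psi_j\big((m_i/\beta_i)_{i\in B_j}\big).
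$$
Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. Take $h_\gamma=-\mathsf d(\gamma,\gamma_0)$ and
$$
g_\gamma=\chi(y^2+|z|^2)(1+y)\langle z,\mathcal R_\gamma(v)\rangle+|u^y|^4+|u^z|^4+\sum_jc_j|v_j-\Theta_j(t,m)|^4 .
$$
Here $c_j>0$ is so small that the $j$-th summand has $C^j$-norm in $(x,u)$ at most $2^{-j}$ on $H\times\{|u|\le2\}$.

Then $g_\gamma$ is smooth in $(x,u)$, and each of its derivatives is bounded on $H\times U$ and Lipschitz in $\gamma$. Thus (H1)–(H3) hold. Condition (A7) holds because $A=J=K=0$.

Define $\bar u$ by $\bar v_j(t)=\Theta_j(t,m(t))$ and $\bar u^y=\bar u^z=0$. It is admissible, since $|\bar v|^2\le\frac13$. Its cost in the model $\gamma$ is $-\mathsf d(\gamma,\gamma_0)$. Every other control has strictly positive cost in the model $\gamma_0$. Hence $\bar u$ is the unique optimal control, and $\delta_{\gamma_0}$ is its only maximizing measure.

The first two derivatives of $g_{\gamma_0}$ vanish along the optimal pair. Consequently $p_{\gamma_0},q_{\gamma_0},P_{\gamma_0}$ vanish, and $\bar u$ is singular.

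**Step 4: the adjoint processes.** Put $\mathbf r_\gamma=(0,0,\mathcal R_\gamma(\bar v))$. Along the optimal pair $y=z=0$, so
$$
\partial_xg_\gamma=\mathbf r_\gamma,\qquad F_\gamma=\mathbf e\otimes\mathbf r_\gamma+\mathbf r_\gamma\otimes\mathbf e .
$$
The second adjoint equation therefore has the classical solution
$$
P_\gamma=\mathbf e\otimes p_\gamma+p_\gamma\otimes\mathbf e,\qquad Q_\gamma=\mathbf e\otimes q_\gamma+q_\gamma\otimes\mathbf e ,
$$
where $p_\gamma$ and $q_\gamma$ have only $z$-components. Thus $Q^{(0)}_\gamma(\mathbf e,0,0)=Q_\gamma\mathbf e=q_\gamma$. Since $\partial_u\partial_yg_\gamma=0$ at $z=0$, we also have $|\mathbb S_\gamma\mathbf e|=|q_\gamma|$.

The process $q_\gamma$ is the integrand in the martingale representation of $-\int_0^T\mathbf r_\gamma\,dt$. Identify $\mathbb R^2$ with $\mathbb C$. For $i\in B_j$, the $i$-th component of this random variable is
$$
-T8^{-j}f_i(\gamma)\,e^{\mathrm iG_i}.
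$$
For $t\in I_i=[t_-,t_+)$,
$$
\mathbb E_te^{\mathrm iG_i}=\exp\Big(\mathrm i\,\frac{W(t)-W(t_-)}{|I_i|^{1/2}}-\frac{t_+-t}{2|I_i|}\Big).
$$
By Itô's formula, the integrand of this martingale has modulus at least $(e|I_i|)^{-1/2}$ on $I_i$. Hence, almost everywhere on $I_i\times\Omega$,
$$
|q_{\gamma_i}|\ge T8^{-j}\,\frac{S_j}{\sqrt{eT_j}}\ge j\sqrt{T/e}.
$$
For each $j$, these intervals cover $[0,T_j)$. Since $T_j\uparrow T$, the proof is complete. ∎

## 8. Examples

**Analytic uncertainty.** Let $\Gamma=\{(\gamma_n)_{n\ge1}:|\gamma_n|\le e^{-cn}\}\subset\ell^2$, where $c>0$. Its elements are the cosine coefficients of functions analytic in a strip of half-width $c$.

Put $L=\log(1/\epsilon)$, and use grids in the first $L/c+O(1)$ coordinates. Mesh $3\epsilon$ gives a lower bound for $N(\epsilon)$, and mesh $\epsilon/(C\sqrt L)$ gives an upper bound. Together they give
$$
\log N(\epsilon)=\frac{L^2}{2c}+O(L\log L),\qquad\text{hence}\qquad t_*=\frac c{\ell^2}.
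$$
The box $\{|\gamma_n|\le n^{-2}\}$ contains a scaled copy of each of these sets. For that box, $t_*=0$.

**One real parameter.** Give $[0,1]$ the metric $\varrho(|\gamma-\gamma'|)$, where $\varrho$ is concave, increasing, and equal to $\exp(-c\sqrt{\log(1/r)})$ near $0$. Then $\kappa=c^{-2}$ and $t_*=c^2/(2\ell^2)$. The borderline modulus of the coefficients for pathwise continuity at time $t$ is therefore
$$
\exp\big(-\ell\sqrt{2t\log(1/r)}\big).
$$

**Cubes.** Give $[0,1]^n$ the metric $|\gamma-\gamma'|^\theta$, where $0<\theta\le1$. Then $\kappa=0$, so Theorem 5.1 applies at all times. On the other hand, the next proposition shows that $\pi_2(\Gamma)<\infty$ exactly when $\theta>n/2$.

**Proposition 8.1.** *If $\int_0^1\sqrt{N(\epsilon)}\,d\epsilon<\infty$, then $\pi_2(\Gamma)<\infty$. If $\Gamma$ carries a probability measure with $\mu(B(\gamma,r))\le Cr^2$ for all $\gamma$ and $r$, then $\pi_2(\Gamma)=\infty$.*

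*Proof.* The first assertion is the classical chaining bound [15]. Choose minimal $2^{-n}$-nets, starting from $\{\gamma_0\}$ at a scale exceeding the diameter. Link each point to a nearest point of the preceding net. For a family $(f_i)$ as in Section 2.1, Minkowski's inequality gives
$$
\Big(\sum_i\max|f_i|^2\Big)^{1/2}\le\sum_n\Big(\sum_{\text{links from level }n+1}\ \sum_i|\Delta f_i|^2\Big)^{1/2}\le\sum_n2^{-n}\sqrt{N(2^{-n-1})}<\infty .
$$

For the second assertion, let $0<\epsilon<\frac12$ and $L=\log(1/\epsilon)$. Define
$$
X_\gamma(\vartheta)=\log^+\frac1{\max(\epsilon,\mathsf d(\gamma,\vartheta))}.
$$
Summation over dyadic annuli gives
$$
\|X_{\gamma_0}\|_{L^2(\mu)}\le C,\qquad \int_\Gamma\max(\epsilon,\mathsf d(\gamma,\vartheta))^{-2}\mu(d\vartheta)\le CL.
$$
Hence $\gamma\mapsto X_\gamma\in L^2(\mu)$ is $C\sqrt L$-Lipschitz. Also $\sup_\gamma X_\gamma(\vartheta)=L$ for every $\vartheta$. If $\pi_2(\Gamma)$ were finite, Lemma 9.2 would give $L-C\le C\pi_2(\Gamma)\sqrt L$. This is false for small $\epsilon$. ∎

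## 9. Appendix

### 9.1 A chaining lemma

A union bound over all pairs of net points would replace $\kappa$ by $2\kappa$. We avoid this loss with the sparse spanner argument of [1]. A reduction of the number of pairs, going back to Talagrand, plays a similar role in [10].

**Lemma 9.1.** *Let $\sigma>0$, and let $(X_\gamma)$ be an $H$-valued random field satisfying*
$$
\|X_\gamma-X_{\gamma'}\|_{L^r}\le C\,\mathsf d(\gamma,\gamma')\,e^{r\sigma^2/2}\qquad\text{for all }r\ge2.
$$
*If $0<\alpha<1-\sigma\sqrt{2\kappa}$, then $X$ has a version whose $\alpha$-Hölder seminorm has all moments.*

*Proof.* Consider a graph on $N$ vertices, and put $k=\lfloor\log_2N\rfloor+1$. Choose a maximal subgraph with no cycle of length at most $2k$. By maximality, the endpoints of every original edge are joined in this subgraph by a path of length less than $2k$.

The subgraph has fewer than $2N$ edges. Otherwise, repeatedly deleting vertices of degree at most $2$ would leave a nonempty graph of minimum degree at least $3$. From any of its vertices, the non-backtracking paths of length $k$ would have at least $2^k>N$ distinct endpoints.

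Choose $\kappa'>\kappa$ with $\alpha<1-\sigma\sqrt{2\kappa'}$. Let $E_n$ be minimal $2^{-n}$-nets for $n\ge n_0$, where $2^{-n_0}\ge\operatorname{diam}\Gamma$. Join two points of $E_n\cup E_{n+1}$ when their distance is at most $3\cdot2^{-n}$. Let $O_n$ be the largest increment of $X$ along an edge of this graph.

For large $n$, the sparse subgraph has at most $\exp(\kappa'(n\log2)^2)$ edges, and $k\le Cn^2$. Hence
$$
\|O_n\|_{L^r}\le Cn^22^{-n}\exp\Big(\frac{\kappa'(n\log2)^2}r+\frac{r\sigma^2}2\Big).
$$
For $r=r_n:=\sqrt{2\kappa'}\,n\log2/\sigma$, the right side equals $Cn^22^{-n(1-\sigma\sqrt{2\kappa'})}$. Since $r_n\to\infty$, the sum $O=\sum_n2^{\alpha n}O_n$ has all moments.

Let $\gamma^{(n)}$ be a point of $E_n$ nearest to $\gamma$. On $\{O<\infty\}$, the limit $\widetilde X_\gamma=\lim_nX_{\gamma^{(n)}}$ exists for every $\gamma$, and it defines a version of $X$. If $2^{-n-1}<\mathsf d(\gamma,\gamma')\le2^{-n}$, then
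$$
|\widetilde X_\gamma-\widetilde X_{\gamma'}|\le3\sum_{m\ge n}O_m\le6\,O\,\mathsf d(\gamma,\gamma')^\alpha .\qquad∎
$$

### 9.2 A lemma on 2-summing norms

The following is an instance of the classical relation, due to Schwartz and Kwapień, between summing operators and sample path regularity. We give a direct proof.

**Lemma 9.2.** *Let $\mu$ be a finite measure, and let $\gamma\mapsto X_\gamma\in L^2(\mu;H)$ be $1$-Lipschitz with $X_{\gamma_0}=0$. If $\pi_2(\Gamma)<\infty$, then $X$ has a version in $L^2(\mu;C(\Gamma;H))$ of norm at most $\pi_2(\Gamma)$.*

*Proof.* Call a finite family $(\theta_i)$ in $L^2(\mu;H)$ a Bessel family if $\sum_i\langle\theta_i,\varphi\rangle^2\le\|\varphi\|^2$ for all $\varphi$. Let
$$
s(X)=\sup\sum_i\max_\gamma\langle X_\gamma,\theta_i\rangle^2,
$$
where the supremum is over Bessel families. By the definition of $\pi_2$, we have $s(X)\le\pi_2(\Gamma)^2$.

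Given finitely many points $\gamma_i$, partition the measure space into sets $O_i$ on which $|X_{\gamma_i}|$ is the largest. After normalization, the nonzero functions $1_{O_i}X_{\gamma_i}$ are orthonormal. Testing against them, and using monotone convergence, gives
$$
\int\sup_{\gamma\in D}|X_\gamma|^2d\mu\le s(X) \tag{9.1}
$$
for a countable dense set $D\subset\Gamma$.

Choose a Bessel family $(\theta_i)$ attaining $s(X)$ to within $\epsilon$. Let $\Pi_\epsilon$ be the orthogonal projection onto its span. For any Bessel family $(\theta_l')$, the union of $(\theta_i)$ and $((I-\Pi_\epsilon)\theta_l')$ is again a Bessel family. Therefore $s((I-\Pi_\epsilon)X)\le\epsilon$.

The field $\Pi_\epsilon X$ has finite rank, so it belongs to $L^2(\mu;C(\Gamma;H))$. Apply (9.1) to $(I-\Pi_\epsilon)X$. It shows that the fields $\Pi_\epsilon X$ are Cauchy in this space as $\epsilon\to0$. Their limit agrees with $X_\gamma$ for $\gamma\in D$, and hence for every $\gamma$ by continuity in $L^2$. The norm bound follows from (9.1). ∎

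## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, On sparse spanners of weighted graphs, *Discrete Comput. Geom.* 9 (1993).

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] M. Cranston, M. Scheutzow and D. Steinsaltz, Linear bounds for stochastic dispersion, *Ann. Probab.* 28 (2000), 1852–1869.

[4] G. Da Prato and J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, 2nd ed., Cambridge University Press, 2014.

[5] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, 1995.

[6] B. Goldys and S. Peszat, On linear stochastic flows, preprint, arXiv:2105.04140.

[7] M. Hu and F. Wang, Maximum principle for stochastic recursive optimal control problem under model uncertainty, *SIAM J. Control Optim.* 58 (2020).

[8] G. Jing, Properties for transposition solutions to operator-valued BSEEs, and applications to robust second order necessary conditions for controlled SEEs, arXiv:2403.15710.

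[9] G. Jing, Robust pointwise second order necessary conditions for singular stochastic optimal control with model uncertainty, arXiv:2403.15703.

[10] V. Krätschmer and M. Urusov, A Kolmogorov–Chentsov type theorem on general metric spaces with applications to limit theorems for Banach-valued processes, *J. Theoret. Probab.* 36 (2023).

[11] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[12] Q. Lü, H. Zhang and X. Zhang, Second order optimality conditions for optimal control problems of stochastic evolution equations, arXiv:1811.07337.

[13] Q. Lü and X. Zhang, *Mathematical Control Theory for Stochastic Partial Differential Equations*, Springer, 2021.

[14] S.-E. A. Mohammed, Non-linear flows for linear stochastic delay equations, *Stochastics* 17 (1986).

[15] G. Pisier, Some applications of the metric entropy condition to harmonic analysis, in *Lecture Notes in Math.* 995, Springer, 1983.

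[16] M. Scheutzow, Chaining techniques and their application to stochastic flows, in *Trends in Stochastic Analysis*, Cambridge University Press, 2009.

[17] A. V. Skorohod, *Random Linear Operators*, Reidel, 1984.

[18] M. Zakai, Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations, *Israel J. Math.* 5 (1967).

[19] H. Zhang and X. Zhang, Pointwise second-order necessary conditions for stochastic optimal controls, Part I: The case of convex control constraint, *SIAM J. Control Optim.* 53 (2015); arXiv:1409.2783.
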